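# Multi-Label Learning with Optimal Consistency Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best $\mathcal H$-consistency bounds that convex surrogate losses can achieve in multi-label learning. Mao, Mohri and Zhong (2024) state that their multi-label logistic loss satisfies the bound $2\sqrt t$ for every multi-label loss and every number $l$ of labels. We show that this statement fails already for two labels. Moreover, the constant in such a bound is meaningful only once the surrogate is normalized.

We prove that every multi-label loss has a normalized smooth convex surrogate with the bound $(\sqrt{l\ln 2/2}+1)\sqrt t$. In the worst case this is optimal among all convex surrogates, including the leading constant, and any exponent above $1/2$ forces a constant exponential in $l$. We then solve the problem for each individual loss and each form of the bound: the optimum is the value of a game over martingales, and it is attained. This yields label-independent constants for all Tversky losses, smooth functions of the confusion matrix, and recall@$\kappa$. For precision@$\kappa$, the optimal constant is $\frac12\sqrt{l/\kappa}+O(1)$.

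## 1 Introduction

A photograph may show several objects, and a patient may have several conditions. Multi-label learning addresses such tasks by predicting a set of labels. The losses used to compare two sets are discrete, so algorithms usually minimize a convex surrogate and decode its scores.

Early analyses asked whether a surrogate is Bayes-consistent. Gao and Zhou (2011) proved this for binary relevance and the Hamming loss. Zhang, Ramaswamy and Agarwal (2020) gave consistent surrogates for the $F_\beta$ measure. Ramaswamy and Agarwal (2016) studied how many scores a consistent convex surrogate needs. The answer is $2^l-1$ for the subset $0/1$ loss, and Zhang (2026a,b) showed that it is $\Theta(l^2)$ for $F_1$ and at least $2^{l-1}$ for the Jaccard loss.

Quantitative guarantees take the form of excess error bounds or, more generally, $\mathcal H$-consistency bounds (Awasthi et al., 2022). Quadratic surrogates give square-root bounds for all discrete losses (Ciliberto et al., 2016), with constants that Osokin et al. (2017) and Nowak-Vila et al. (2019) evaluated for many targets. Mao, Mohri and Zhong (2024) state a square-root bound for every multi-label loss with a constant independent of $l$. What is the true dependence on the number of labels?

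Linear bounds are also available, for polyhedral surrogates (Frongillo and Waggoner, 2021) and for some smooth ones (Cao et al., 2025; Mohri and Zhong, 2026). The general constant of Cao et al. is the number of predictions, here $2^l$, with an improvement for low-rank losses. These results analyze particular constructions. Given a target loss, what is the best bound that any convex surrogate can have?

**Our Contributions.** We answer both questions for nonnegative convex surrogates with deterministic decoding.

In Section 3, we give a counterexample to the general theorem of Mao, Mohri and Zhong and explain the need for a normalization. In Section 4, we construct a smooth surrogate for every multi-label loss and prove that its constant is asymptotically optimal. We also show that faster rates have an exponential cost.

In Section 5, we give an exact formula for the optimum, for every loss and every rate, and a surrogate attaining it. In Section 6, we derive label-independent bounds for broad families of losses and show that none exists for precision@$\kappa$. Section 7 discusses computation. The proofs of the theorems are in the appendices.

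## 2 Preliminaries

**Multi-label learning.** Let $\mathcal X$ be the input space, $\mathcal Y=\{+1,-1\}^l$ and $n=2^l$. We identify $y\in\mathcal Y$ with the set $\{i:y_i=+1\}$, whose indicator vector is $1_y$. Predictions lie in a set $\mathcal S\subseteq\mathcal Y$. We take $\mathcal S=\mathcal Y$, except for precision@$\kappa$ and recall@$\kappa$, where $\mathcal S$ consists of the sets of size $\kappa$. A multi-label loss is any function $L:\mathcal S\times\mathcal Y\to[0,1]$.

Let $\Delta$ be the simplex of distributions on $\mathcal Y$. We extend functions on $\mathcal Y$ linearly, writing $f(p)=\mathbb E_{y\sim p}f(y)$. The least conditional error and the conditional regret are
$$m(p)=\min_{s}L(s,p),\qquad r_s(p)=L(s,p)-m(p).$$
We write $\mathrm{Ent}$ for Shannon entropy in nats and $\mathrm{TV}$ for total variation distance. We fix a factorization
$$L(s,y)=b_s+\langle v_s,\Phi(y)\rangle,\qquad \Phi:\mathcal Y\to\mathbb R^d .$$
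One can always take $d=n$. One can take $d=l$ for the Hamming loss, precision@$\kappa$ and recall@$\kappa$, and $d=l^2+1$ for $F_\beta$.

**Surrogate risk minimization and consistency.** A *convex surrogate* is a function $\psi:U\times\mathcal Y\to[0,\infty)$, convex in its first argument, together with a decoder $\mathrm{pred}:U\to\mathcal S$. Here $U$ is a convex subset of a Euclidean space of any dimension. The Bayes risk of $\psi$ is $B(p)=\inf_u\psi(u,p)$.

A *rate* is a function $\Gamma=\phi^{-1}$, where $\phi$ is an increasing convex bijection of $[0,\infty)$. The surrogate *has rate $\Gamma$* if
$$\psi(u,p)-B(p)\ \ge\ \phi\big(r_{\mathrm{pred}(u)}(p)\big)\qquad\text{for all }u\in U,\ p\in\Delta. \tag{1}$$

Let $\mathcal H$ be *complete*, meaning that $\{h(x):h\in\mathcal H\}=U$ for all $x$. For either loss, let $\mathcal R(h)$ be the expected error and $\mathcal R^*(\mathcal H)$ its infimum over $\mathcal H$. The minimizability gap $\mathcal M(\mathcal H)$ is $\mathcal R^*(\mathcal H)$ minus the expectation over $x$ of the least conditional error in $\mathcal H$. By Jensen's inequality, (1) gives the $\mathcal H$-consistency bound
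$$\mathcal R_L(h)-\mathcal R_L^*(\mathcal H)+\mathcal M_L(\mathcal H)\le\Gamma\big(\mathcal R_\psi(h)-\mathcal R_\psi^*(\mathcal H)+\mathcal M_\psi(\mathcal H)\big) \tag{2}$$
for all distributions and all $h\in\mathcal H$. Conversely, suppose the range of the decoder contains an optimal prediction for each $p$. Then (2), applied to distributions concentrated on one input, is (1). We therefore work with (1).

## 3 The existing guarantee for general multi-label losses

The multi-label logistic loss of Mao, Mohri and Zhong (2024) uses scores $u\in\mathbb R^l$, decodes by signs, and equals
$$\sum_{y'}\big(1-L(y',y)\big)\ln\sum_{y''}e^{\langle y''-y',u\rangle}=\sum_{i=1}^l\sum_{y'}\big(1-L(y',y)\big)\ln\big(1+e^{-2y_i'u_i}\big).$$
The theorem in their Section 5 asserts (2) with $\Gamma(t)=2\sqrt t$ for every $L$.

**Proposition 1.** *For $l=2$ and the subset $0/1$ loss, the multi-label logistic loss is not Bayes-consistent.*

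*Proof.* The surrogate reduces to $\sum_i\ln(1+e^{-2y_iu_i})$. Let $p(+,+)=p(+,-)=0.3$ and $p(-,+)=0.4$. The two labels have marginal probabilities $0.6$ and $0.7$, so both scores of the minimizer are positive. Its prediction $(+,+)$ has regret $0.1$. ∎

Their proof changes two entries of the softmax distribution over $\mathcal Y$ and assumes that some hypothesis realizes the result. However, only product distributions can be realized. By the dimension bounds recalled above, a valid general theorem for convex surrogates must allow more than $l$ scores.

There is a second issue. Multiplying a surrogate by $c$ turns the rate $C\sqrt t$ into $C\sqrt{t/c}$, so any constant can be made independent of $l$. Osokin et al. (2017) also stress this dependence on scaling. We define the *scale* of a surrogate by
$$\mathrm{sc}(\psi)=\inf_u\max_y\psi(u,y).$$
This is the surrogate error that can be guaranteed without data. Every surrogate with values in $[0,1]$ has scale at most one. In contrast, for the normalized Hamming loss, the multi-label logistic loss has scale $2^{l-1}l\ln2$.

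Let $\sigma_\Gamma(L)$ be the infimum of $\mathrm{sc}(\psi)$ over convex surrogates with rate $\Gamma$, and let
$$C^*(L)=\sigma_{\sqrt{\cdot}}(L)^{1/2}.$$
Thus $C^*(L)$ is the best constant in a bound $C\sqrt t$ at scale at most one. As a baseline, cross-entropy over all $n$ label sets and Pinsker's inequality give $C^*(L)\le2\lambda$, where
$$\lambda=\sqrt{l\ln2/2}.$$

## 4 Risk-adjusted logistic loss

For a bounded function $W:\Delta\to[0,\infty)$, define
$$\psi_W(u,y)=\sup_{q\in\Delta}\big\{\langle u,\Phi(q)-\Phi(y)\rangle+W(q)\big\},\qquad u\in\mathbb R^d. \tag{3}$$
This is the Fenchel–Young construction (Duchi et al., 2018; Blondel et al., 2020). The loss is convex and nonnegative, and $\psi_W(0,y)=\sup W$. It has a Lipschitz gradient when $W$ is strongly concave.

The *risk-adjusted logistic loss* is $\psi_W$ for
$$W(q)=\frac1{\lambda+1}\left[\frac{\mathrm{Ent}(q)}{2\lambda}+1-\big(1-m(q)\big)^2\right]. \tag{4}$$
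Its decoder returns a prediction that is optimal for the maximizer $\hat q(u)$ in (3). The idea of adding the target Bayes risk to an entropy is due to Cao et al. (2025). We add a concave quadratic function of it.

**Theorem 2.** *For every multi-label loss, the risk-adjusted logistic loss is convex, has a Lipschitz gradient, and has scale at most one. It has rate $\Gamma(t)=(\lambda+1)\sqrt t$, so (2) holds with this rate for every complete $\mathcal H$.*

In particular, the bound $2\sqrt t$ holds for every multi-label loss at scale at most $(\lambda+1)^2/4=O(l)$. The constant in Theorem 2 is asymptotically half the baseline, and no further improvement is possible.

**Theorem 3.** *Let the entries of $L$ be independent and uniform on $\{0,1\}$. Then $C^*(L)/\lambda\to1$ in probability as $l\to\infty$. Hence*
$$\sup_L C^*(L)=(1+o(1))\sqrt{l\ln2/2}.$$

The exponent $1/2$ is also the largest that is compatible with a subexponential constant.

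**Theorem 4.** *Let $1/2<\alpha\le1$ and $l\ge4$. There is an explicit multi-label loss for which every convex surrogate with scale at most one and rate $Ct^\alpha$ satisfies*
$$C\ge16^{-\alpha}\,2^{(\alpha-1/2)l}.$$
*For every multi-label loss, $C=2^{(2\alpha-1)l}(\lambda+1)^{2-2\alpha}$ is achievable at scale at most one.*

Thus an exponential constant in general linear bounds, as in Cao et al. (2025), is unavoidable after normalization.

## 5 Extension: the optimal surrogate for each loss

We now fix $L$ and $\Gamma=\phi^{-1}$. A *cover* is a family $\mathcal K=(K_s)_{s\in\mathcal S}$ of closed sets with union $\Delta$. It describes a decision rule that may predict $s$ when its belief is in $K_s$. Put
$$\rho_{\mathcal K}(q,p)=\max\{r_s(p):q\in K_s\}.$$
For $\delta\ge0$, define
$$V_{\mathcal K,\delta}(q)=\sup\ \mathbb E\sum_{t=1}^{\tau}\Big[\phi\big(\rho_{\mathcal K}(Q_{t-1},Q_t)\big)-\delta\Big].$$
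The supremum is over $\Delta$-valued martingales on finite probability spaces with $Q_0=q$, and bounded stopping times $\tau\ge0$. Information about $y$ is revealed gradually, and each step is charged for the regret of the preceding decision.

**Theorem 5.** *For every multi-label loss and every rate,*
$$\sigma_\Gamma(L)=\sup_{\delta>0}\ \inf_{\mathcal K}\ \sup_{q\in\Delta}V_{\mathcal K,\delta}(q).$$
*This value is attained by a surrogate of the form (3). In particular, using more than $d$ scores never improves it.*

The optimization over covers can usually be removed. The *Bayes cover* takes $K_s=\{r_s=0\}$ if this set has nonempty interior in $\Delta$, and $K_s=\emptyset$ otherwise. These closed sets have a dense union, so they cover $\Delta$. We write $\rho$ and $V$ for the associated quantities with $\delta=0$.

Call a surrogate *regular* if the restriction of $B$ to the relative interior of each face of $\Delta$ is differentiable. Cross-entropy, logistic binary relevance and quadratic surrogates are regular. Call $L$ *nondegenerate* if, for every $q$, the rows $L(s,\cdot)$ with $r_s(q)=0$ are affinely independent when restricted to the support of $q$. This condition is familiar from bimatrix games.

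**Theorem 6.**

*(a) With suitable decoders, $\psi_V$ and $\psi_{V+\eta\mathrm{Ent}}$ have rate $\Gamma$ for every $\eta>0$. Their scales are at most $\sup V$ and $\sup V+\eta\ln n$, and the second has a Lipschitz gradient.*

*(b) Let $\psi$ have rate $\Gamma$. If $\psi$ is regular or $L$ is nondegenerate, then $B\ge V$ on $\Delta$.*

*(c) Lebesgue-almost every $L$ is nondegenerate, and then $\sigma_\Gamma(L)=\sup V$.*

Passing between martingale inequalities and concave value functions is Burkholder's method; see Foster et al. (2018) for its use in online learning. The additional difficulty here is that $V$ need not be differentiable, yet every score must be decoded to a single prediction. We resolve it by a fixed-point argument (Lemma 11).

## 6 Extension: label-independent bounds

Theorem 6 turns upper bounds on $C^*(L)$ into martingale inequalities. Our first application depends neither on $l$ nor on the rank of the loss.

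**Theorem 7.** *Suppose $L(s,y)=f_s(w(y))$, where $w(y)$ lies in the Euclidean unit ball of $\mathbb R^N$ and each $f_s\in C^2(\mathbb R^N)$ has bounded derivatives up to order two. If $|f_s|\le M_0$ and $|\operatorname{tr}\nabla^2f_s|\le M_2$ for all $s$, then*
$$C^*(L)\le2\sqrt{M_0M_2}+1 .$$

Write $\mathsf{TP},\mathsf{FP},\mathsf{FN},\mathsf{TN}$ for the confusion counts of $(s,y)$, and let
$$F_\beta(s,y)=\frac{(1+\beta^2)|s\cap y|}{|s|+\beta^2|y|}.$$
The $F_\beta$, Jaccard and Tversky scores equal $1$ when both sets are empty.

**Corollary 8.** *Fix $f$ and $\beta>0$ independently of $l$. Then $C^*(L)$ is bounded independently of $l$ in each of the following cases.*

*(i) $L=f\big((1,\mathsf{TP},\mathsf{FP},\mathsf{FN},\mathsf{TN})/l\big)$, where $f$ is $C^2$ on a neighborhood of the product of $[0,1]$ with the probability simplex in $\mathbb R^4$.*

*(ii) $L=f(F_\beta)$, where $f$ is $C^2$ on a neighborhood of $[0,1]$.*

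Case (i) contains every linear-fractional loss with fixed coefficients whose denominator has a nonnegative constant term and positive coefficients on the four counts. Case (ii) contains every Tversky loss with $a,b>0$, because for $\beta^2=b/a$,
$$\frac{\mathsf{TP}}{\mathsf{TP}+a\,\mathsf{FP}+b\,\mathsf{FN}}=\frac{F_\beta}{F_\beta+(a+b)(1-F_\beta)}.$$

The next result covers the other named losses considered by Mao, Mohri and Zhong. The precision@$\kappa$ loss is $1-|s\cap y|/\kappa$. The recall@$\kappa$ loss is $1-|s\cap y|/|y|$, with $0/0=0$.

**Theorem 9.**

*(a) For precision@$\kappa$,*
$$\sqrt{\tfrac12\lfloor l/(2\kappa)\rfloor}\ \le\ C^*(L)\ \le\ \tfrac12\sqrt{l/\kappa}+1 .$$
*Moreover, $\sigma_\Gamma(L)\ge\lfloor l/(2\kappa)\rfloor\,\phi(1/2)$ for every rate.*

*(b) For recall@$\kappa$, $C^*(L)\le\sqrt8$ for all $l$ and $\kappa$.*

*(c) For the normalized Hamming, subset $0/1$, Jaccard and $F_1$ losses, and for tree distances of diameter at most one, $C^*(L)\le\sqrt2$.*

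For fixed $\kappa$, part (a) rules out a label-independent bound of any form at bounded scale. Nowak-Vila et al. (2019) obtained the order $\sqrt{l/\kappa}$ for the quadratic surrogate, and (a) shows that no convex surrogate improves this order. Part (c) is included for completeness. It is essentially the quadratic-surrogate argument of Ciliberto et al. (2016), which Zhang (2026b) applies to the Jaccard loss.

## 7 Gradient computation

By Danskin's theorem, the gradient of the risk-adjusted logistic loss is
$$\nabla_u\psi_W(u,y)=\Phi(\hat q(u))-\Phi(y).$$
One strongly concave maximization therefore supplies both the gradient and the distribution used for decoding. In general this problem has $n$ variables. We do not claim a running time polynomial in $l$ for it, or for the surrogates of Section 5.

## 8 Conclusion

A general $\mathcal H$-consistency bound for normalized convex surrogates must depend on the number of labels, and its optimal square-root constant is asymptotically $\sqrt{l\ln2/2}$. For an individual loss, a martingale game gives the exact optimum. The resulting constants are bounded for the usual overlap measures and for recall@$\kappa$, and unbounded for precision@$\kappa$.

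## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. Multi-class $\mathcal H$-consistency bounds. *NeurIPS*, 2022.
- M. Blondel, A. Martins, V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- Y. Cao, H. Bao, L. Feng, B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.
- C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.
- J. Duchi, K. Khosravi, F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Ann. Statist.*, 2018.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
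- R. Frongillo, B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- W. Gao, Z.-H. Zhou. On the consistency of multi-label learning. *COLT*, 2011.
- J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.
- A. Mao, M. Mohri, Y. Zhong. Multi-label learning with stronger consistency guarantees. *NeurIPS*, 2024.
- M. Mohri, Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.
- A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with discrete losses. *AISTATS*, 2019.
- A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
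- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026a.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026b.
- M. Zhang, H. Ramaswamy, S. Agarwal. Convex calibrated surrogates for the multi-label F-measure. *ICML*, 2020.

## Appendix A. Auxiliary definitions and results

We use four standard facts.

- **Minimax** (Fan, 1953). We have $\inf_u\max_pf(u,p)=\max_p\inf_uf(u,p)$ if $f$ is convex in $u$ on a convex set, and continuous and concave in $p$ on a compact convex set.
- **Kakutani's theorem.** A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.
- **Pinsker's inequality.** $\mathrm{KL}\ge2\,\mathrm{TV}^2$.
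- **Continuity of $B$.** The Bayes risk is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous as a finite concave function on a simplex (Rockafellar, 1970, Theorem 10.2).

Note that $0\le B\le\mathrm{sc}(\psi)$. If $Q$ is a random element of $\Delta$ with mean $q$, then
$$\mathrm{Ent}(q)-\mathbb E\,\mathrm{Ent}(Q)=\mathbb E\,\mathrm{KL}(Q\|q)\ge2\,\mathbb E\,\mathrm{TV}(Q,q)^2. \tag{5}$$
If $r_s(q)=0$, then
$$r_s(p)=L(s,p)-L(s,q)+m(q)-m(p)\le\mathrm{TV}(p,q)+|m(p)-m(q)|. \tag{6}$$

The first lemma supplies our explicit lower bounds.

**Lemma 10.** *Assign a nonempty compact convex set $P(s_1,\dots,s_t)\subseteq\Delta$ to each sequence of at most $T$ predictions, with $\Delta$ assigned to the empty sequence. Suppose that $P(s_1,\dots,s_t)\subseteq P(s_1,\dots,s_{t-1})$, and that $r_{s_t}\ge\epsilon_t\ge0$ on $P(s_1,\dots,s_t)$. Then $\sigma_\Gamma(L)\ge\sum_{t=1}^T\phi(\epsilon_t)$.*

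*Proof.* Let $\psi$ have rate $\Gamma$ and fix $\eta>0$. Suppose $s_1,\dots,s_{t-1}$ have been chosen, with associated set $P_{t-1}$. By minimax, some $u$ satisfies $\psi(u,p)\le\max_{P_{t-1}}B+\eta$ for all $p\in P_{t-1}$. Choose $s_t=\mathrm{pred}(u)$. Then (1) gives
$$\max_{P_t}B\le\max_{P_{t-1}}B+\eta-\phi(\epsilon_t).$$
Sum over $t$, use $0\le B\le\mathrm{sc}(\psi)$, and let $\eta\to0$. ∎

By concatenating martingales, any finite-valued $W=V_{\mathcal K,\delta}$ satisfies
$$W(q)\ge\mathbb E\big[\phi(\rho_{\mathcal K}(q,Q))-\delta+W(Q)\big] \tag{7}$$
for every finitely supported $Q$ with mean $q$. Below, vectors $a\in\mathbb R^{\mathcal Y}$ are viewed as linear functions on $\Delta$.

**Lemma 11.** *Suppose $W:\Delta\to\mathbb R$ satisfies (7) and $a\ge W$ on $\Delta$. Then there is a single $s$ such that $a+\delta\ge W+\phi\circ r_s$ on $\Delta$.*

*Proof.* Otherwise, for each $s$ choose $p_s$ with $a(p_s)+\delta<W(p_s)+\phi(r_s(p_s))$. For a distribution $\mu$ on $\mathcal S$, put $q_\mu=\sum_s\mu_sp_s$. Map $\mu$ to the set of distributions supported on $\{s:q_\mu\in K_s\}$.

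This correspondence has nonempty convex values, and its graph is closed because the sets $K_s$ are closed. Let $\mu$ be a fixed point. Whenever $\mu_s>0$, we have $\rho_{\mathcal K}(q_\mu,p_s)\ge r_s(p_s)$. Hence (7) gives
$$W(q_\mu)\ge\sum_s\mu_s\big[\phi(r_s(p_s))-\delta+W(p_s)\big]>a(q_\mu),$$
a contradiction. ∎

Call a bounded $W:\Delta\to[0,\infty)$ *admissible* if every $a\ge W$ satisfies $a\ge W+\phi\circ r_s$ for some $s$.

**Lemma 12.** *If $W$ is admissible, then $\psi_W$ has rate $\Gamma$ with a Borel decoder.*

*Proof.* Definition (3) gives $\psi_W(u,\cdot)\ge W$. Let $\mathrm{pred}(u)$ be the first $s$, in a fixed order, with $\psi_W(u,\cdot)\ge W+\phi\circ r_s$. Each such condition is closed in $u$, so the decoder is Borel.

Fix $u$ and $s=\mathrm{pred}(u)$. For $z\in\mathbb R^d$, define
$$g(z)=\sup_q\{\langle u,\Phi(q)\rangle+W(q)\}-\langle u,z\rangle-\phi\Big(\max_{s'}\{b_s-b_{s'}+\langle v_s-v_{s'},z\rangle\}\Big).$$
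This function is finite and concave, and $g(\Phi(q))=\psi_W(u,q)-\phi(r_s(q))\ge W(q)$ for all $q$. Given $p$, let $-u'$ be a supergradient of $g$ at $\Phi(p)$. Then, for all $q$,
$$\langle u',\Phi(q)-\Phi(p)\rangle+W(q)\le g(\Phi(p)).$$
Thus $B(p)\le\psi_W(u',p)\le\psi_W(u,p)-\phi(r_s(p))$, which is (1). ∎

For a martingale $Q_0,\dots,Q_T$ with deterministic $Q_0$, write
$$\rho_t=\rho(Q_{t-1},Q_t),\qquad D_t=\max_s|L(s,Q_t)-L(s,Q_{t-1})|.$$
For a random sequence $X=(X_t)$, let $\|X\|_*=(\mathbb E\sum_tX_t^2)^{1/2}$.

**Lemma 13.** *We have $\mathbb E\sum_t\rho_t\le n$ and $\|\rho\|_*\le\|D\|_*+1\le\lambda+1$.*

*Proof.* Bound $\rho_t$ by the sum of $r_s(Q_t)$ over the at most $n$ predictions optimal for $Q_{t-1}$. Each term has the same conditional expectation as $m(Q_{t-1})-m(Q_t)$. Summing over $t$ proves the first claim.

The process $Z_t=1-m(Q_t)$ is a submartingale in $[0,1]$. Hence $\mathbb E(Z_t-Z_{t-1})^2\le\mathbb E(Z_t^2-Z_{t-1}^2)$, and its increments have norm at most one. The equality in (6) now gives $\|\rho\|_*\le\|D\|_*+1$. Finally, $D_t\le\mathrm{TV}(Q_t,Q_{t-1})$, so (5) gives $\|D\|_*^2\le\frac12\ln n=\lambda^2$. This last entropy argument appears in Neyman (2012). ∎

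## Appendix B. Proofs of the exact characterization

### B.1 Proof of Theorem 5

Let $v$ denote the right-hand side. It is finite by Lemma 13, since $\phi(x)\le\phi(1)x$ on $[0,1]$.

**Lower bound.** Let $\psi$ have rate $\Gamma$ and fix $\delta>0$. Since $B$ is continuous, finitely many of the open sets $\{q:\psi(u_j,q)<B(q)+\delta\}$ cover $\Delta$. Take a subordinate continuous partition of unity $(\theta_j)$ and put
$$a_q=\sum_j\theta_j(q)\,\psi(u_j,\cdot).$$
Then $a_q$ is continuous in $q$ and $a_q(q)\le B(q)+\delta$. By convexity, $a_q\ge\psi(\sum_j\theta_j(q)u_j,\cdot)$. Thus, by (1), the closed sets
$$K_s=\{q:a_q\ge B+\phi\circ r_s\text{ on }\Delta\}$$
form a cover. If $Q$ has mean $q$, then
$$\mathbb E\,\phi(\rho_{\mathcal K}(q,Q))-\delta\le\mathbb E[a_q(Q)-B(Q)]-\delta\le B(q)-\mathbb EB(Q).$$
Optional stopping and $B\ge0$ give $V_{\mathcal K,\delta}\le B\le\mathrm{sc}(\psi)$. Hence $v\le\sigma_\Gamma(L)$.

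**Attainment.** Choose covers $\mathcal K_k$ such that $V_k=V_{\mathcal K_k,1/k}$ satisfies $0\le V_k\le v+1/k$. Let $G_k$ be the closure of $\{(q,t):0\le t\le V_k(q)\}$. Along a subsequence, these compact sets converge in Hausdorff distance to a compact set $G$. Define
$$W(q)=\max\{t:(q,t)\in G\}\in[0,v].$$

Suppose $a\ge W$. Then $a+\epsilon_k\ge V_k$ for some $\epsilon_k\to0$. Lemma 11 gives predictions $s_k$ with
$$t+\phi(r_{s_k}(q))\le a(q)+\epsilon_k+1/k\qquad\text{for all }(q,t)\in G_k.$$
Some $s$ occurs infinitely often. Passing to the limit gives $W+\phi\circ r_s\le a$, so $W$ is admissible. By Lemma 12, $\psi_W$ has rate $\Gamma$, and its scale is at most $v$. ∎

### B.2 Proof of Theorem 6

**(a)** By Lemma 13, $0\le V\le n\phi(1)$. By (7), $V$ is concave. Both $V$ and $V+\eta\mathrm{Ent}$ satisfy (7) with $\delta=0$, and the latter is strongly concave. Apply Lemmas 11 and 12.

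**(b)** Fix $q$, let $I$ be its support, and let $\Delta_I$ be the corresponding face. Call $a\in\mathbb R^I$ *good for $s$* if $a\ge B+\phi\circ r_s$ on $\Delta_I$.

It suffices to find a vector $a$ with $a(q)=B(q)$ that is good for every $s$ with $q\in K_s$. Indeed, any $Q$ with mean $q$ lies in $\Delta_I$, so such a vector gives $\mathbb E\,\phi(\rho(q,Q))\le B(q)-\mathbb EB(Q)$. Summing along a martingale then gives $V\le B$.

*The case where $\psi$ is regular.* Let $q\in K_s$, and choose $q_k\to q$ in the relative interior of $K_s$. Choose $u_k$ so that $\psi(u_k,q_k)-B(q_k)$ is smaller than $1/k$ and than every nonzero $\phi(r_{s'}(q_k))$. By (1), $s'=\mathrm{pred}(u_k)$ is optimal at $q_k$. The affine function $L(s',\cdot)-L(s,\cdot)$ is nonnegative near $q_k$ and zero at $q_k$, so it vanishes identically. Hence $\psi(u_k,\cdot)|_I$ is good for $s$.

These restrictions are bounded, because $\psi\ge0$ and the coordinates of $q_k$ in $I$ stay away from zero. A limit point $a$ is good for $s$ and satisfies $a(q)\le\lim_kB(q_k)=B(q)$. Thus $a$ supports $B|_{\Delta_I}$ at $q$. By differentiability there is only one such vector, so it does not depend on $s$.

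*The case where $L$ is nondegenerate.* Let $A$ be the closure of
$$\{a\in\mathbb R^I:a\ge\psi(u,\cdot)|_I\text{ for some }u\}.$$
This set is convex, its elements are nonnegative, and each is good for some $s$. For $0<\eta\le1/2$, put $P=(1-\eta)q+\eta\Delta_I$. For $p\in P$ and $a\in A$ we have $a(q)\le a(p)/(1-\eta)$. Hence $B(p)=\inf_{a\in A}a(p)$ is attained in the compact convex set
$$A'=\{a\in A:a(q)\le2\max B+1\}.$$

Let $\nu$ be uniform on the predictions optimal at $q$. For a distribution $\mu$ on $\mathcal S$, put $g_\mu=\sum_s(\mu_s-\nu_s)L(s,\cdot)$. Kakutani's theorem gives a triple $(p,a,\mu)$ such that:

- $p$ maximizes $g_\mu$ over $P$;
- $a$ minimizes $a(p)$ over $A'$;
- $\mu$ is supported on predictions for which $a$ is good.

Since $a(p)=B(p)$, every prediction in the support of $\mu$ is optimal at $p$. Thus $g_\mu(p)\le0$, and so $g_\mu\le0$ on $P$. On the other hand, $g_\mu(q)\ge0$, and $q$ is in the relative interior of $P$. Therefore $g_\mu$ vanishes on $\Delta_I$.

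It follows that $\mu$ is supported on predictions optimal at $q$, and affine independence forces $\mu=\nu$. So $a$ is good for all these predictions, and $a(q)\le B(p)/(1-\eta)$. A limit point as $\eta\to0$ is the required vector.

**(c)** For almost every $L$ and every $s_0$, all minors of the matrix $(L(s,y)-L(s_0,y))_{s\ne s_0,\,y}$ are nonzero. Let $q$ have support $I$ and optimal set $S\ni s_0$. The submatrix indexed by $(S\setminus\{s_0\})\times I$ has maximal rank and annihilates $q$. It therefore has full row rank, which is nondegeneracy. The formula follows from (a) and (b). ∎

In particular, part (a) with $\phi(x)=x^2$ gives, for every loss,
$$C^*(L)\le\sup\|\rho\|_*\le\sup\|D\|_*+1, \tag{8}$$
where the suprema are over martingales.

## Appendix C. Proofs of the worst-case bounds

### C.1 Proof of Theorem 2

Since $\mathrm{Ent}\le2\lambda^2$, the function (4) takes values in $[0,1]$. Put
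$$E(p,q)=\frac{\mathrm{TV}(p,q)^2/\lambda+(m(p)-m(q))^2}{\lambda+1}.$$
By (5), and because $1-m$ is convex and nonnegative, for $0<t<1$ we have
$$W(tp+(1-t)q)\ge tW(p)+(1-t)W(q)+t(1-t)E(p,q). \tag{9}$$
Thus $W$ is strongly concave, which gives the smoothness claim.

Fix $u$ and $p$. Let $G(q)=\langle u,\Phi(q)\rangle+W(q)$, with maximizer $\hat q$. By minimax, $B(p)=\max\{W(q):\Phi(q)=\Phi(p)\}$. Let $p'$ attain this maximum. Using (9), the optimality of $\hat q$, and $t\to0$, we obtain
$$\psi_W(u,p)-B(p)=G(\hat q)-G(p')\ge E(p',\hat q).$$
For $s=\mathrm{pred}(u)$, inequality (6) and Cauchy–Schwarz give
$$r_s(p)^2=r_s(p')^2\le\big(\mathrm{TV}(p',\hat q)+|m(p')-m(\hat q)|\big)^2\le(\lambda+1)^2E(p',\hat q).$$
This proves the rate. ∎

### C.2 Proof of Theorem 3

We use the absence of sparse near-optimal strategies in certain games, a phenomenon going back to Althöfer (1994), with the sharp constant.

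Fix $0<\epsilon<1/2$ and $0<\eta<\epsilon/4$. Let $\gamma$ be the relative entropy of Bernoulli$(1/2+\epsilon)$ with respect to Bernoulli$(1/2)$. Put
$$T=\lfloor(1-\eta)\ln n/\gamma\rfloor,\qquad k=\lfloor(1/2+\epsilon)T\rfloor.$$
For large $l$ we have $k/T\ge1/2+\epsilon-\eta$, and the standard binomial estimate gives
$$\pi:=\binom Tk2^{-T}\ge\frac{e^{-T\gamma}}{T+1}\ge\frac{n^{\eta-1}}{T+1}.$$

For a set $A$ of $T$ predictions, let $Y_A=\{y:\sum_{s\in A}L(s,y)=k\}$. By Chernoff's bound, $|Y_A|\ge n\pi/2$ except with probability $e^{-n\pi/8}$. Given such a $Y_A$ and $s\in A$, the entries $L(s,y)$ for $y\in Y_A$ are independent Bernoulli$(k/T)$ variables. By Hoeffding's inequality, their mean is at least $k/T-\eta$ except with probability $e^{-\eta^2n\pi}$.

There are only $e^{O(l^2)}$ pairs $(A,s)$, so all these events hold together with probability tending to one. Also, with probability at least $1-ne^{-2\eta^2n}$, every column of $L$ has mean at most $1/2+\eta$. In that case $m\le1/2+\eta$ on $\Delta$.

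On these events, the sets
$$P(s_1,\dots,s_t)=\{p:L(s_j,p)\ge1/2+\epsilon-2\eta\text{ for all }j\le t\},\qquad t\le T,$$
are nonempty, since they contain the uniform distribution on $Y_A$ for any $A\supseteq\{s_1,\dots,s_t\}$. Lemma 10 gives $C^*(L)^2\ge T(\epsilon-3\eta)^2$. The ratio of this bound to $\lambda^2$ tends to $2(1-\eta)(\epsilon-3\eta)^2/\gamma$. Since $\gamma=2\epsilon^2+O(\epsilon^4)$, this limit can be made arbitrarily close to one. Theorem 2 gives the matching upper bound. ∎

### C.3 Proof of Theorem 4

For a prediction $s$, put $s'=s\setminus\{l\}$ and define
$$\xi_s(y)=(-1)^{\binom{|s'|}2}\,y_l\prod_{j\in s'}y_j,\qquad L(s,y)=\frac{1+\xi_s(y)}2 .$$
There are $n/2$ distinct functions $\xi_s$. They are odd in $y_l$ and orthonormal under the uniform distribution. Since $(-1)^{\binom k2}=\operatorname{Re}\mathrm i^k+\operatorname{Im}\mathrm i^k$, their sum equals
$$y_l\,(\operatorname{Re}+\operatorname{Im})\prod_{j<l}(1+\mathrm iy_j),$$
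which has absolute value at most $\sqrt n$. Averaging gives $m\le1/2+1/\sqrt n$ on $\Delta$.

Let $f$ be the sum of a nonempty set of at most $T=n/16$ of these functions, and let $p$ be proportional to $f_+=(f+|f|)/2$. Note that $|f|$ is even in $y_l$. For each summand $\xi$, uniform expectations therefore satisfy
$$\mathbb E[f_+\xi]=\tfrac12,\qquad \mathbb Ef_+=\tfrac12\mathbb E|f|\le\tfrac12\sqrt T.$$
Hence $\xi(p)\ge4/\sqrt n$. So the sets $\{p:L(s_j,p)\ge1/2+2/\sqrt n\text{ for all }j\le t\}$ are nonempty for $t\le T$, and Lemma 10 gives
$$\sigma_\Gamma(L)\ge\frac n{16}\,\phi(n^{-1/2}).$$
Taking $\phi(x)=(x/C)^{1/\alpha}$ and $\sigma_\Gamma(L)\le1$ proves the lower bound.

For any loss, Hölder's inequality and Lemma 13 give
$$\mathbb E\sum_t\rho_t^{1/\alpha}\le n^{2-1/\alpha}(\lambda+1)^{2/\alpha-2}.$$
Apply Theorem 6(a) with $\phi(x)=x^{1/\alpha}$ and divide the surrogate by this bound. ∎

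## Appendix D. Proofs for specific multi-label losses

### D.1 Proof of Theorem 7

We add Gaussian noise to make relative entropy independent of dimension, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). We then integrate over the noise level.

Let $Z$ be a standard Gaussian vector in $\mathbb R^N$. For $x>0$, let $\nu_q^x$ be the law of $w(y)+\sqrt xZ$, where $y\sim q$ is independent of $Z$. Put $G(q)=\mathrm{KL}(\nu_q^x\,\|\,\mathcal N(0,xI))$. Convexity of relative entropy gives $0\le G\le1/(2x)$. If $Q$ has mean $q$, then
$$\mathbb EG(Q)-G(q)=\mathbb E\,\mathrm{KL}(\nu_Q^x\|\nu_q^x).$$
By Pinsker's inequality, the sequence $X_t^x=\mathrm{TV}(\nu^x_{Q_t},\nu^x_{Q_{t-1}})$ therefore satisfies $\|X^x\|_*\le1/(2\sqrt x)$.

For $\theta>0$, the heat equation gives
$$L(s,q)=\int f_s\,d\nu_q^\theta-\frac12\int_0^\theta\!\!\int\operatorname{tr}\nabla^2f_s\,d\nu_q^x\,dx .$$
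Hence $D_t\le2M_0X_t^\theta+M_2\int_0^\theta X_t^x\,dx$. By Minkowski's inequality,
$$\|D\|_*\le M_0/\sqrt\theta+M_2\sqrt\theta.$$
Optimize over $\theta$ and apply (8). ∎

### D.2 Proof of Corollary 8

After multiplying by a cutoff function, we may assume that $f$ is a compactly supported $C^2$ function on the whole space.

**(i)** Take $w(y)=1_y/\sqrt l$. Then $\mathsf{TP}/l=\langle1_s/\sqrt l,w(y)\rangle$ and $\mathsf{FN}/l=\langle1_{s^c}/\sqrt l,w(y)\rangle$. Also $\mathsf{FP}=|s|-\mathsf{TP}$ and $\mathsf{TN}=l-|s|-\mathsf{FN}$. For fixed $s$, each argument of $f$ is thus affine in $w$, with gradient of norm at most one. Theorem 7 applies with $M_0=\sup|f|$ and $M_2=\sum_{i,j}\sup|\partial_i\partial_jf|$.

**(ii)** Let $\omega=(1+\beta^2)/(2\beta)\ge1$. For nonempty sets, define unit vectors in $L^2(\mathbb R_+;\mathbb R^l)$ by
$$e(s)(x)=\sqrt2\,\exp(-|s|x)\,1_s,\qquad w(y)(x)=\sqrt2\,\beta\exp(-\beta^2|y|x)\,1_y .$$
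Let $e(\emptyset)$ be a unit vector orthogonal to all of these, and let $w(\emptyset)=e(\emptyset)/\omega$. Integration gives $F_\beta(s,y)=\omega\langle e(s),w(y)\rangle$. Apply Theorem 7 in the finite-dimensional span of these vectors, with $f_s(w)=f(\omega\langle e(s),w\rangle)$, $M_0=\sup|f|$ and $M_2=\omega^2\sup|f''|$. ∎

### D.3 Proof of Theorem 9

**(a)** Let $z_t=\mathbb E_{y\sim Q_t}1_y$. Then $D_t\le\|z_t-z_{t-1}\|_2/\sqrt\kappa$. Each coordinate of $z_t$ is a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. Thus $\|D\|_*^2\le l/(4\kappa)$, and (8) gives the upper bound.

For the lower bounds, let $T=\lfloor l/(2\kappa)\rfloor$, which we may assume is positive. Put $b=l-T\kappa$, so that $b\ge l/2\ge\kappa$. Start with $J_0=\{1,\dots,l\}$. Given $s_t$, choose $J_t\subseteq J_{t-1}\setminus s_t$ of size $l-t\kappa$. Let $P(s_1,\dots,s_t)$ be the set of distributions on the $b$-element subsets of $J_t$.

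Under any such distribution, $s_t$ has precision zero. A uniformly random $\kappa$-element subset of $J_t$ has expected precision $b/(l-t\kappa)\ge1/2$. Lemma 10 therefore applies with $\epsilon_t=b/(l-t\kappa)$. It gives $\sigma_\Gamma(L)\ge T\phi(1/2)$ and
$$C^*(L)^2\ge\sum_{t=1}^T\frac{b^2}{(l-t\kappa)(l-(t-1)\kappa)}=\frac{b^2}\kappa\Big(\frac1b-\frac1l\Big)=\frac{bT}l\ge\frac T2 .$$

**(b)** Put $z(q)=\mathbb E_{y\sim q}[1_y/|y|]$. Its coordinates are nonnegative and sum to at most one. Define $f(0)=0$ and $f'(x)=\min\{\kappa x,2\}$ for $x\ge0$. Then $G(q)=\sum_if(z_i(q))$ lies in $[0,2]$.

Let $s$ be optimal for $q$ and $s'$ optimal for $p$. Write $z=z(q)$, $z'=z(p)$ and $r=r_s(p)$. Let $\theta\le1/\kappa$ be the $\kappa$-th largest coordinate of $z$.

- For $i\in s'\setminus s$, we have $z_i\le\theta$. Put $x_i=(z_i'-\theta)_+$.
- For $i\in s\setminus s'$, we have $z_i\ge\theta$. Put $x_i=(\theta-z_i')_+$.

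The two index sets have equal size, so $r\le\sum_ix_i$, a sum of at most $2\kappa$ terms. For every coordinate, let
$$\Lambda_i=f(z_i')-f(z_i)-f'(z_i)(z_i'-z_i)=\int_{z_i}^{z_i'}(z_i'-x)f''(x)\,dx\ \ge0.$$
Since $f''=\kappa$ on $(0,2/\kappa)$, in both cases above we have $2\Lambda_i\ge\min\{\kappa x_i^2,x_i\}$. Also $rx_i\le x_i$ and $rx_i\le r^2/(4\kappa)+\kappa x_i^2$. Hence $rx_i\le r^2/(4\kappa)+2\Lambda_i$. Summing gives $r^2\le r^2/2+2\sum_i\Lambda_i$, that is, $r^2\le4\sum_i\Lambda_i$.

Along a martingale, the linear terms in $\Lambda_i$ have mean zero. Thus $\|\rho\|_*^2\le4\,\mathbb E[G(Q_T)-G(Q_0)]\le8$, and (8) applies.

**(c)** Each of these losses has the form $L(s,y)=\frac12\|w(s)-w(y)\|^2$:

- For the Hamming loss, take $w(y)=y/\sqrt{2l}$.
- For the subset loss, take orthonormal vectors.
- For $F_1$, use Appendix D.2 with $\beta=1$.
- The Jaccard score is the probability that two sets have the same first element in a random order (Broder, 1997), with a separate symbol for $\emptyset$. It is therefore a Gram matrix of unit vectors.
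- For a tree, use one coordinate per edge. It equals the square root of twice the edge length if the edge lies between the root and $y$, and zero otherwise.

If $s$ is optimal for $q$ and $s'$ for $p$, then
$$r_s(p)\le\langle w(s')-w(s),w(p)-w(q)\rangle\le\sqrt2\,\|w(p)-w(q)\|.$$
The expected squared increments of the martingale $w(Q_t)$ sum to at most the variance of $w$ under $Q_0$. This variance equals $\mathbb E_{y,y'\sim Q_0}L(y,y')\le1$. Hence $\|\rho\|_*^2\le2$, and (8) applies. ∎

## Appendix E. Future work

The two bounds in Theorem 4 differ by a factor of two in the exponent. In particular, the worst-case linear constant lies between $2^{l/2}/16$ and $2^l$, and we have not determined its order. It also remains open which losses admit nearly optimal surrogates whose gradients and decoders can be computed in time polynomial in $l$.
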